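\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of Polynomial Memory Separations\\ in Quantum Sequence Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anschuetz and Gao introduced a sequence modeling task that a quantum recurrent network performs with $O(n)$ qubits or qumodes, but that requires latent dimension at least $\binom nk-1$ of classical networks obeying certain regularity assumptions. We give a short, self-contained proof of this theorem under the same assumptions and at the same sequence lengths, with the bound improved to $\binom nk$. It covers qubits and qumodes, and both autoregressive and encoder-decoder models. A calculation on a single line of basis states replaces the hypergraph stabilizer formalism, and a retraction replaces the global implicit function theorem.
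\end{abstract}

\section{Introduction}

Memory is one of the few resources for which quantum learning models can be separated from classical ones without complexity-theoretic conjectures. The usual argument finds several quantum states that a small classical model confuses, and then measurements for which every answer is impossible on one of them. Karanjai, Wallman, and Bartlett applied this idea to stabilizer simulation~\cite{KWB}. It was carried over to Bayesian networks in Ref.~\cite{GAWCL} and to neural sequence models in Ref.~\cite{AHHG}, where the separation is quadratic.

Anschuetz and Gao~\cite{AG} obtained separations of every polynomial degree $k$. Their main result, Theorem~4.3, is stated informally and made precise in their Theorems~B.3 (autoregressive models) and~B.4 (encoder-decoder models). The proof develops stabilizer calculi for qubit and qumode hypergraph states and derives an antidistinguishability lemma from each. It then invokes Rabier's fibration theorem~\cite{Rabier} and carries out a fiber bundle argument for each class of models. Later work has studied other measures of contextuality~\cite{Teo,Prakash} and has reported an extension to hybrid memories under the same assumptions~\cite{Senge}. We know of no shorter proof.

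We prove both formal theorems using three simplifications:
\begin{enumerate}
\item \textbf{A line of basis states.} One diagonal measurement confines a hypergraph state to a line through the origin, where two states differ by an alternating sign. Choosing the direction of the line allows any weight difference $\pi/a$ with $a$ a positive integer, so the intermediate value theorem supplies the states we need.
\item \textbf{A retraction.} The domain of the latent map retracts onto each fiber. No bundle structure is needed.
\item \textbf{A single suffix.} For encoder-decoder models, one suffix already determines the decoder. There is no need to carry a collision from one suffix to another.
\end{enumerate}
We retain two ideas from Ref.~\cite{AG}: an unbounded connected fiber contains an input that prepares $\ket0^{\otimes n}$, and this state can be used to force measurement outcomes. Rescaled displacements appear for $k=2$ in Ref.~\cite{AHHG}. Our retraction comes from the classical method of horizontal path lifting~\cite{Ehresmann,Gutu}.

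Sec.~\ref{sec:prelim} states the task and the assumptions. The entire proof is in Sec.~\ref{sec:sep}, and Sec.~\ref{sec:disc} discusses its scope. The appendices treat two alternative readings of Ref.~\cite{AG} and are not used in the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Translation Task}

Fix $2\le k\le n$ and put $N=\binom nk$. There are $n$ sites. For qubits let $\hat z_i=\ket1\langle1\rvert_i$ and $A_i=X_i$. For qumodes let $\hat z_i=\hat q_i$ and $A_i=\hat p_i$, in units where $X_i=e^{-2\ci\hat p_i}$ shifts position by one. Write $\hat z^w=\prod_{i\in w}\hat z_i$. For a set $v$ of $k$ sites, define
\begin{equation}\label{eq:G}
G_v(\phi,\theta)=\exp\Big(-\ci\sum_{i\in v}\phi_iA_i\Big)\exp\Big(-\ci\sum_{w\subseteq v}\theta_w\hat z^w\Big).
\end{equation}
This family contains $X^de^{\ci p(\hat z)}$ for every $d\in\Z^v$ and every real multilinear polynomial $p$ on $v$, where $X^d=\prod_iX_i^{d_i}$. Unitaries are measured by phase estimation, and we record the outcome as an eigenvalue.

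As in Ref.~\cite{AG}, qumode states are formal sums of position eigenstates, and measuring $e^{2\ci\hat p}$ on $\ket0$ with outcome $1$ leaves $\sum_{z\in\Z}\ket z$. Beyond this we use two rules: a diagonal measurement keeps the terms with the observed eigenvalue, and an eigenvector yields its eigenvalue.

An input to \emph{$(\ell,n,k)$-hypergraph stabilizer measurement translation} (HSMT)~\cite[Appendix~B.1]{AG} consists of $\ell$ tokens. They describe the following operations on $\ket0^{\otimes n}$, in five blocks:
\begin{enumerate}
\item Measure $e^{2\ci\upsilon_iA_i}$ for $i=1,\ldots,n$.
\item Apply $e^{\ci\gamma_v\hat z^v}$ for each of the $N$ sets $v$ of size $k$.\footnote{Another normalization of the weights $\gamma_v$ only changes the constant $\pi$ in Proposition~\ref{prop:three}.}
\item Repeat the $n$ outcomes of block 1. The task \emph{without repetition} omits this block.
\item Measure $\hat z_i$ on each of the $n-k$ sites outside some set $v$ of size $k$.
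\item Measure one operator $G_v(\phi,\theta)$ for each remaining token.
\end{enumerate}
A translation is \emph{correct} if it is a possible record of outcomes. The first two blocks form the \emph{prefix} $(\upsilon,\gamma)\in\R^n\times\R^N$, and the others form the \emph{suffix}. We call a prefix \emph{idle} if $\upsilon=\mathbf0$. Its measurement outcomes are all $1$, and it leaves the state $\ket0^{\otimes n}$.

The $k$-hypergraph recurrent neural network of Ref.~\cite{AG} executes exactly these operations. By definition, then, it performs the task without error, using a constant number of gates per token, $n$ sites, and $n$ further registers if repetition is required. Only the classical lower bound needs proof.

\subsection{Classical Sequence Models}

An \emph{autoregressive} model computes each output, and its next state in a latent space $L$, from the current token and latent state. An \emph{encoder-decoder} model maps the whole input to a point of $L$ by an encoder $\mathcal E$, and computes its output from that point alone. Following Ref.~\cite{AG}, we fix any random seed in advance. An incorrect output has model probability $q=1$ and true probability $p=0$. It therefore makes the backward empirical cross entropy, an average of $-q\log p$, infinite.

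Let $t:\R\to[0,1]$ be smooth and $2\pi$-periodic, equal to $1$ on $[\pi/2,\pi]$ and to $0$ on $[3\pi/2,2\pi]$. The hypotheses of Ref.~\cite{AG} concern the prefixes
\[
x(\gamma)=\big(t(\|\gamma\|^2)\mathbf1,\ \gamma\big),\qquad\gamma\in\R^N.
\]
The space $L$ is a contractible $C^2$ Finsler manifold, so its tangent spaces carry a continuous norm. We call $f:U\to L$ \emph{regular} if $U\subseteq\R^N$ is open and contractible and the following hold.

\begin{assumption}[Strong submersion]\label{ass:sub}
The map $f$ is $C^2$. For each compact $C\subseteq L$ there is a constant $\kappa$ such that, whenever $f(\gamma)\in C$, every tangent vector $w$ at $f(\gamma)$ has a preimage under $Df(\gamma)$ of length at most $\kappa\|w\|$.
\end{assumption}

\begin{assumption}[Boundary condition]\label{ass:bdry}
If points $\gamma_j\in U$ converge to $\gamma\in\R^N$ and $f(\gamma_j)$ converges in $L$, then $\gamma\in U$.
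\end{assumption}

An autoregressive model is \emph{regular} if its latent state after reading $x(\gamma)$ is a regular function of $\gamma$ on some $U$. An encoder-decoder model is \emph{regular} if, for some $U$, the map $\gamma\mapsto\mathcal E(x(\gamma),\sigma)$ is regular on $U$ for all suffixes $\sigma$ apart from isolated exceptions. Together with $\dim L\le N-2$, these are the hypotheses of Theorems~B.3 and~B.4 of Ref.~\cite{AG}.

Assumption~\ref{ass:sub} is Rabier's notion of strong submersion, which is the one their proof uses. They also paraphrase it as a lower bound on a Jacobian minor; Appendix~\ref{app:sub} covers that reading.

\section{The Memory Separation}\label{sec:sep}

The lower bound rests on one fact about the task and one about regular maps.

\begin{proposition}\label{prop:three}
Consider an idle prefix and two prefixes $(\mathbf1,\gamma)$ and $(\mathbf1,\gamma')$, where $\gamma'_v-\gamma_v=\pi/a$ for some $v$ and some positive integer $a$. There is a suffix of $2n-k+2$ tokens on which correct translations of the three resulting inputs cannot all agree.
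\end{proposition}

\begin{proposition}\label{prop:fiber}
If $f:U\to L$ is regular and $\dim L<N$, then $f^{-1}(\lambda)$ is nonempty, path-connected, and unbounded for every $\lambda\in L$.
\end{proposition}

\subsection{Three Incompatible Prefixes}

The idle prefix dictates the outcome of every diagonal measurement. We use this to steer the other two states until they are orthogonal.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Suppose that three correct translations agree on the suffix constructed below. The idle prefix forces every output of block 3 to be $1$, so all three translations have outcome $1$ throughout block 1. For qubits this is already a contradiction, since the eigenvalues of $e^{2\ci X}$ are $e^{\pm2\ci}$.

For qumodes, number the sites so that $v=\{1,\ldots,k\}$. Put $P(z)=z_1\cdots z_k$ and $d=(a,1,\ldots,1)$. In block 4, measure the sites outside $v$. The idle prefix forces the outcomes to be $0$, which removes every hyperedge except $v$. The other two states become
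\[
\sum_{z\in\Z^k}e^{\ci\gamma_vP(z)}\ket z\qquad\text{and}\qquad\sum_{z\in\Z^k}e^{\ci\gamma'_vP(z)}\ket z .
\]
Choose $\theta_1,\ldots,\theta_{k-1}$ which, together with $2\pi$, are rationally independent. In block 5 measure
\[
M=\exp\Big(\ci\sum_{j<k}\theta_j(\hat z_j-d_j\hat z_k)\Big)\qquad\text{and then}\qquad T=X^de^{\ci\gamma_v[P(\hat z+d)-P(\hat z)]}.
\]
Both have the form~\eqref{eq:G}. The idle prefix forces the outcome $M=1$, which keeps exactly the points $z=sd$ with $s\in\Z$. At these points $e^{\ci(\gamma'_v-\gamma_v)P(z)}=e^{\ci\pi s^k}=(-1)^s$. The two states are therefore
\[
\chi_\pm=\sum_{s\in\Z}(\pm1)^se^{\ci\gamma_vP(sd)}\ket{sd}.
\]
The operator $T$ sends each term of $\chi_+$ to the next, so $T\chi_\pm=\pm\chi_\pm$. The last output would have to be both $1$ and $-1$.
\end{proof}

\subsection{Unbounded Fibers}

Lifting a contraction of $L$ pushes all of $U$ into a single fiber, which then inherits the contractibility of $U$.

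\begin{proof}[Proof of Proposition~\ref{prop:fiber}]
Let $F=f^{-1}(\lambda)$. By smoothing a contraction, choose a $C^2$ homotopy $h_s:L\to L$ with $h_0=\mathrm{id}$ and $h_1\equiv\lambda$. Given $\gamma\in U$, put $c(s)=h_s(f(\gamma))$. Let $\xi(s)$ start at $\gamma$ and move with the shortest velocity satisfying $Df(\xi)\dot\xi=\dot c$, so that $f(\xi(s))=c(s)$. In a chart of $L$ this is the differential equation
\[
\dot\xi=J^{\mathsf T}(JJ^{\mathsf T})^{-1}\dot c,\qquad J=Df(\xi),
\]
whose right side is $C^1$. Since $c([0,1])$ is compact, Assumption~\ref{ass:sub} bounds the speed of $\xi$. Thus $\xi$ has a limit at the end of any interval of existence, and Assumption~\ref{ass:bdry} places this limit in $U$. The solution therefore exists on $[0,1]$, and $r(\gamma)=\xi(1)$ defines a continuous map $r:U\to F$.

All $\gamma\in F$ give the same loop $c$. Lifting it backward gives a continuous $r':F\to F$ that undoes $r|_F$. Hence $r'\circ r$ retracts $U$ onto $F$, so $F$ is nonempty and contractible, and in particular path-connected.

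As a regular level set, $F$ is a manifold without boundary of dimension $N-\dim L>0$. It is not compact, since otherwise its top homology modulo $2$ would be nonzero. By Assumption~\ref{ass:bdry} it is closed in $\R^N$, so it is unbounded.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Classical memory lower bound]\label{thm:main}
Let $\dim L<N=\binom nk$. For both qubits and qumodes:
\begin{enumerate}
\item[(a)] Every regular autoregressive model mistranslates some input of $(N+3n-k+2,n,k)$-HSMT.
\item[(b)] Every regular encoder-decoder model mistranslates some input of $(N+2n-k+3,n,k)$-HSMT without repetition.
\end{enumerate}
Thus neither kind of model performs its task to finite backward empirical cross entropy.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fiber}, every fiber of a regular map contains a path along which $\|\gamma\|^2$ grows by $4\pi$. This path contains a point where $t(\|\gamma\|^2)=0$, and a nonconstant subpath on which $t(\|\gamma\|^2)=1$.

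(a) Take any fiber. Along the subpath some coordinate $\gamma_v$ fills an interval of positive length, so it takes two values differing by $\pi/a$ for a large integer $a$. Together with the point where $t=0$, this gives three prefixes as in Proposition~\ref{prop:three} with a common latent state. The model answers every suffix identically after all three, so one of its translations is incorrect.

(b) Take a suffix $\sigma$ whose first two tokens in block 5 measure the identity, choosing the last token so that $\sigma$ is not exceptional. Every $\lambda\in L$ is then the encoding of an idle prefix followed by $\sigma$. On such inputs, correctness fixes all outputs but the last, to values independent of $\gamma$. A correct decoder must return these same values for every $\lambda$, and hence on every input. But then it answers $1$ to the first token of block 5 even when that token measures $-I$.
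\end{proof}

Padding with identity measurements gives the same conclusions for longer sequences.

\section{Discussion}\label{sec:disc}

The proof shows that regularity is a strong hypothesis: it makes every latent state reachable from an idle prefix. The contextual measurements $M$ and $T$ are needed only for autoregressive models of the qumode task.

Any proof must use such a hypothesis, because smooth dependence on the prefix is not enough. On the qubit task, a classical model can store $\upsilon$, ignore $\gamma$, answer $e^{2\ci\upsilon_i}$ in blocks 1 and 3, and answer $0$ in block 4. The remaining state is $u+e^{\ci\gamma_v}w$, where $u+w$ is a known product of states $\ket0$ and $\ket+$, and $w$ is its component along $\ket1^{\otimes k}$. Since $k\ge2$, we have $\|u\|>\|w\|$. Every projective measurement therefore has an outcome $\Pi$ with $\|\Pi u\|>\|\Pi w\|$, and this outcome is possible for every $\gamma_v$. By reporting it and updating $u$ and $w$, the model stays correct with $n+2^{k+2}$ real coordinates. Its latent map is not a submersion. It would be interesting to find an equally short proof, for a richer task, that assumes only continuity.

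\appendix

\section{Ordinary Submersions}\label{app:sub}

A lower bound on a Jacobian minor implies Assumption~\ref{ass:sub} when the Jacobian is bounded. In every case it implies that $f$ is a submersion. An argument of Borel and Serre~\cite{BS} shows that this suffices.

\begin{proposition}
Theorem~\ref{thm:main} remains true if Assumption~\ref{ass:sub} only requires $f$ to be a $C^2$ submersion.
\end{proposition}

\begin{proof}
For (b), take uncountably many nonexceptional suffixes whose first tokens in block 5 measure distinct scalars $e^{\ci\theta}I$. For a correct model, the corresponding images of $U$ are disjoint nonempty open subsets of $L$. This contradicts second countability.

For (a), the proof needs just one unbounded component of one fiber. Suppose there is none. Then all components are compact, by Assumption~\ref{ass:bdry}. A component $C$ of $f^{-1}(\lambda)$ has arbitrarily small compact neighborhoods $W$ that meet this fiber only in $C$. Over a ball $D\ni\lambda$ missing $f(\partial W)$, the map $f|_W$ is a proper submersion. By Ehresmann's theorem it is equivalent to the projection $C\times D\to D$. The components are thus the fibers of a bundle $U\to B$ over a manifold $B$, which is simply connected because $U$ is and the fibers are connected.

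Let $q=N-\dim L>0$, and let $p$ be maximal with $H^p(B;\Z_2)\ne0$. The corner term $E_2^{p,q}=H^p(B;\Z_2)$ of the Serre spectral sequence survives. Hence $H^{p+q}(U;\Z_2)\neq0$, although $U$ is contractible.
\end{proof}

\section{Relabeled Qubit Outcomes}\label{app:label}

Ref.~\cite{AG} defines the outputs to be the results of phase estimation, and we have followed that definition. Its proof, however, treats $+1$ as the outcome of block 1 that prepares $\ket+$. This amounts to a \emph{relabeled} qubit task, in which block 1 measures $e^{2\ci\upsilon_i(X_i-1)}$.

The change does not affect Theorem~\ref{thm:main}(b). In the autoregressive case, we show that the bound of Ref.~\cite{AG} survives for models that are continuous outside $U$ as well, and that it is false without some such addition.

\begin{proposition}
A regular autoregressive model with $\dim L\le N-2$ mistranslates some input of the relabeled task, provided its latent state $f(\gamma)$ after $x(\gamma)$ is continuous on all of $\R^N$.
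\end{proposition}

\begin{proof}
Proposition~\ref{prop:three} still holds for $a=1$: repeat the qumode calculation with $z\in\{0,1\}^k$, $s\in\{0,1\}$, and $z+d$ taken modulo $2$.

Choose $r^2>N\pi^2$ with $t(r^2)=1$. Embed the cube $[0,\pi]^{N-1}$ in the sphere of radius $r$ by $y\mapsto(y,\sqrt{r^2-\|y\|^2})$. Some fiber of $f$ meets two opposite faces. Otherwise, since $\dim L\le N-2$, we could pull back a fine cover of the image to a finite open cover of the cube, of multiplicity at most $N-1$, with no member meeting opposite faces. Lebesgue's covering theorem~\cite{HW} says that no such cover exists. This fiber thus contains two prefixes with $\upsilon=\mathbf1$ and a weight differing by $\pi$. By Proposition~\ref{prop:fiber} it also contains an idle prefix, so Proposition~\ref{prop:three} applies.
\end{proof}

\begin{proposition}
For $n=4$ and $k=2$, so that $N=6$, there is a regular autoregressive model with $L=(0,1)^2$ that is correct on every input of the relabeled task.
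\end{proposition}

\begin{proof}
We build fibers that stay close to $2\pi\Z^6$ wherever $t\neq0$.

\emph{Coordinates.} Let $u=(1,1,1,-1,-1,-1)$. For large $r$, choose integers $j$ and then $i\ge0$ as large as possible so that $p=2\pi(j\mathbf1+iu)$ has norm at most $r$. Then $i=O(\sqrt r)$ and $\|p\|^2=r^2+O(\sqrt r)$. Use one such $p$ throughout each interval $2\pi m\le r^2\le2\pi m+3\pi/2$, $m\in\Z$. Let $c(r)=O(\sqrt r)$ be a smoothly varying multiple of $u$ that equals $2\pi iu$ on each of these intervals. For large $r$ and $\xi\perp\mathbf1$ with $\|\xi\|<1$, put
\[
\Phi(r,\xi)=c(r)+\xi+\sqrt{\big(r^2-\|c(r)+\xi\|^2\big)/6}\ \mathbf1 .
\]
This is a diffeomorphism onto an open set, with $\|\Phi\|=r$ and $\partial_\xi\Phi$ bounded. Whenever $t(r^2)\ne0$, we have $\Phi=p+\xi+O(r^{-1/2})$.

\emph{Latent states.} For small $\epsilon>0$, let $U$ consist of the points
\[
\gamma=\Phi\Big(\rho+\frac1{\epsilon^2-\|y\|^2},\ \frac{su}{60}+y\Big),\qquad(\rho,s)\in L,\quad y\perp\mathbf1,u,\quad\|y\|<\epsilon,
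\]
and set $f(\gamma)=(\rho,s)$. The set $U$ is open and contractible. Assumption~\ref{ass:bdry} holds because bounded $r$ keeps $\|y\|$ away from $\epsilon$. Assumption~\ref{ass:sub} holds by compactness where $\|y\|\le\epsilon/2$. Elsewhere, $\rho$ and $s$ can each be changed at unit rate by moving $\xi$ at bounded speed with $r$ fixed.

In the fiber over $(\rho,s)$, each prefix $x(\gamma)$ either is idle or has every $\gamma_v$, modulo $2\pi$, in a closed arc $I_v$ of radius $O(\epsilon)$ about $su_v/60$. Give each prefix $(\upsilon,\gamma)$ outside $x(U)$ its own value of $\rho$, using any injection $\R^{10}\to(0,1)$. Choose its $s$ so that $\gamma_v\notin\pi+I_v$ for all $v$; this excludes only a set of measure $O(\epsilon)$. At earlier times the latent state injectively encodes the tokens read so far. At later times it encodes $(\rho,s)$ and the suffix tokens read so far.

\emph{Outputs.} Answer $1$ in blocks 1 and 3, and $0$ in block 4. Put $\psi_\alpha=\ket{00}+\ket{01}+\ket{10}+e^{\ci\alpha}\ket{11}$. Up to swapping the two qubits, the states on $v$ compatible with a given latent state all lie in one of these families:
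\begin{enumerate}
\item $\ket{00}$ and the $\psi_\alpha$ with $\alpha$ in a closed arc shorter than $\pi$. Here $|e^{\ci\alpha}-\zeta|\le\eta$ for some $\zeta\in\mathbb C$ and $\eta<1$.
\item $\ket{00}$, $\ket{00}+\ket{01}$, and the $\psi_\alpha$ with $|\alpha|\le1/30$.
\end{enumerate}
We use certificates in the spirit of Ref.~\cite{BJOP}. For an operator $R$, let $h_z=R\ket z$, $g_1=h_{00}$, $g_2=h_{00}+h_{01}$, $g_3=\sum_zh_z$, and $S=\sum_z\|h_z\|^2$. For the two families define, respectively,
\begin{align*}
Q(R)&=\operatorname{Re}\langle h_{00},h_{00}+h_{01}+h_{10}+\zeta h_{11}\rangle-\tfrac\eta2\big(\|h_{00}\|^2+\|h_{11}\|^2\big),\\
Q(R)&=\|g_1+g_2+g_3\|^2-2\big(\|g_1\|^2+\|g_2\|^2+\|g_3\|^2\big)-S/5 .
\end{align*}
Then $Q(I)$ equals $1-\eta$ or $1/5$, so it is positive. If $R$ annihilates a state of the family, then $Q(R)\le0$. For $\ket{00}$ and $\ket{00}+\ket{01}$ this is immediate. If $R\psi_\alpha=0$, the real part in the first line is at most $\eta\|h_{00}\|\|h_{11}\|$. In the second line $g_3=(1-e^{\ci\alpha})h_{11}$, so $Q(R)\le2\|g_3\|\|g_1+g_2\|-S/5\le(6|\alpha|-1/5)S$.

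Finally, $Q(R)=\sum_\Pi Q(\Pi R)$, where the sum runs over the projectors of any measurement. The model can therefore choose each outcome of block 5 so that $Q$ stays positive on the product of the chosen projectors. These outcomes are possible for every state of the family.
\end{proof}

\end{document}
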